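# Exact Pareto Sets with One Quadratic Criterion: A Primal Dichotomic Search and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dichotomic search computes the Pareto set of a bicriteria linear program from optimal solutions of weighted sums alone. We give such a method for one strictly convex quadratic criterion and any number of linear criteria, on a bounded feasible set in standard form. The method is exact and uses neither dual values nor the constraint matrix. If the weights split into $L$ optimality regions, it makes at most $3L+1$ calls to an exact solver for two criteria and $6L+1$ for three. A randomized version covers convex quadratic criteria when almost every weighted sum has a unique solution.

In contrast with the linear case, a simple Pareto curve need not be easy to compute: it is coNP-hard to decide whether the long-only mean-variance frontier is a single parabolic arc. For deterministic methods, we also show that no bound in terms of $L$ exists when the slack variables are withheld, and that finitely many calls may not suffice with two quadratic criteria.

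**Keywords:** Multicriteria Quadratic Program, Pareto Set, Weighted-Sum, Dichotomic Search, Mean-Variance Frontier, Output-Sensitive Complexity

## 1. Introduction

A producer who pays a tax on an excretion minimizes a weighted sum of cost and excretion. For linear diet models, Dubeau and Ntigura Habingabwa [1] obtain the response to every tax with at most two solver calls per segment of the Pareto curve, plus three. Their solver is *elementary*: it returns an optimal solution of a problem in standard form and nothing else. The method is a form of dichotomic search [2] [3], and they suggest extending it to three criteria. For linear criteria such extensions exist, with output-sensitive bounds [4].

When the producer also cares about price risk, the cost criterion becomes quadratic, as in portfolio selection. The Pareto curve then has parabolic arcs, and refining chords and tangents only approximates it [5]. We ask whether an elementary solver can still deliver the exact Pareto set, at a cost governed by the size of the answer. The results are as follows.

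1. Consider $p$ criteria, one convex quadratic and the others linear, on a bounded set in standard form. Suppose that almost every weighted sum has a unique solution. If the weight simplex has $L$ optimality regions with $V$ vertices in all, then $V+(p+1)L$ calls suffice with probability one. The method is deterministic when the quadratic criterion is strictly convex (Theorems 4.3 and 4.4).
2. The number of regions cannot be replaced by the number of arcs in the criterion space. Unless P = NP, no algorithm computes the long-only mean-variance frontier in time polynomial in the input length and the number of arcs, even when it is given all the data (Theorem 5.1).
3. If the solver withholds the slack variables, deterministic methods need an unbounded number of calls, already on tetrahedra (Theorem 5.3). With two quadratic criteria, finitely many calls may not suffice even when slacks are returned (Theorem 5.4).

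Section 2 states the problem and Section 3 describes the regions. Section 4 contains the algorithm and its complexity, and Section 5 the negative results. Section 6 returns to diet formulation.

Exact methods for quadratic criteria go back to the critical line algorithm [6]. They include the optimal partition approach [7], multiparametric programming [8] [9], and a method for one quadratic and two linear criteria [10]. The piecewise affine structure recalled in Section 3 comes from this literature, and [7] [9] already handle degeneracy. All these methods read the constraints and obtain the regions from the optimality conditions. To our knowledge, no exact method with a bounded number of calls was known that uses only primal solutions of weighted sums.

Solution paths of quadratic programs can have exponentially many pieces [11] [12]. This does not by itself exclude an output-sensitive algorithm. Our hardness proof hides the pieces by Moreau's decomposition [13]. It also borrows the folding construction for piecewise linear networks [14] and their use to encode satisfiability [15]. An impossibility result in the spirit of Theorem 5.3, for separation oracles, is given in [16, Proposition 1.1].

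## 2. Multicriteria Problem with One Quadratic Criterion

Let $\mathcal S=\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}$ be nonempty and bounded. The $p\ge2$ criteria to be minimized are

$$z_1(x)=\tfrac12x^TQx+c_1^Tx,\qquad z_i(x)=c_i^Tx\quad(i=2,\dots,p),$$

where $Q$ is symmetric positive semidefinite. A feasible point is *efficient* if no feasible point is as good in every criterion and better in one. The efficient points form the Pareto set $\mathcal E$, whose image in the criterion space is $\mathcal E_c$.

For $w$ in the simplex $\Delta=\{w\in\mathbb R^p\mid w\ge0,\ \sum_i w_i=1\}$, consider

$$(P(w))\qquad \varphi(w)=\min_{x\in\mathcal S} z(x;w),\qquad z(x;w)=\sum_{i=1}^p w_iz_i(x).$$

A feasible $x$ is optimal if and only if

$$\nabla z(x;w)^T(y-x)\ge0\quad\text{for all }y\in\mathcal S.\tag{1}$$

The value function $\varphi$ determines $\mathcal E_c$, which is the set of minimal points of the closed convex set

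$$z(\mathcal S)+\mathbb R^p_+=\{\zeta\mid w^T\zeta\ge\varphi(w)\text{ for all }w\in\Delta\}.$$

A *call* at $w$ returns an exact optimal solution of $(P(w))$, with ties broken arbitrarily. The algorithm knows the criteria, but not $A$ or $b$.

A weight is *regular* if $w_1>0$ and $(P(w))$ has a unique solution, denoted $x(w)$. We use one of two assumptions.

- **(U)** Almost every $w\in\Delta$ is regular.
- **(U+)** Every $w\in\Delta$ with $w_1>0$ is regular.

Assumption (U+) implies (U), and it holds when $z_1$ is strictly convex on $\mathcal S$. Neither assumption requires independent active constraints or strict complementarity. Measures and interiors of sets of weights are taken in the affine hull of $\Delta$.

## 3. Structure of the Pareto Set

### 3.1. Compatible Solutions

A *sample* is a pair $(w,x)$ with $w_1>0$ and $x$ optimal for $(P(w))$. Two samples $(w,x)$ and $(w',x')$ are *compatible* if

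$$\nabla z(x;w)^T(x'-x)=0=\nabla z(x';w')^T(x'-x).$$

This test involves only the criteria.

**Lemma 3.1.** *Two samples whose solutions have the same support are compatible. If $(w,x)$ and $(w',x')$ are compatible, $s\in[0,1]$ and $w^s=(1-s)w+sw'$, then*

$$x^s=\big((1-s)w_1x+sw_1'x'\big)/w^s_1$$

*is optimal for $(P(w^s))$.*

**Proof.** If the supports agree, the points $x\pm\varepsilon(x'-x)$ are feasible for small $\varepsilon$, so (1) gives the first equality. The second is symmetric.

For compatible samples, each of the two gradients, viewed as a linear function on $\mathcal S$, is minimized at both $x$ and $x'$. It is therefore minimized at $x^s\in[x,x']$. Since

$$\nabla z(x^s;w^s)=(1-s)\nabla z(x;w)+s\nabla z(x';w'),$$

condition (1) holds at $x^s$. ∎

### 3.2. Laws and Regions

Take $p$ pairwise compatible samples $(w^j,x^j)$ with linearly independent weights. They define a linear map $G:\mathbb R^p\to\mathbb R^n$ by $Gw^j=w_1^jx^j$. We call any such map a *law*. Put

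$$a_G=x^1,\qquad N_Gw=QGw+\sum_i w_ic_i .$$

Then $N_Gw^j=\nabla z(x^j;w^j)$, and for all $w,w'\in\mathbb R^p$,

$$AGw=w_1b,\qquad (N_Gw)^T(Gw'-w_1'a_G)=0.\tag{2}$$

Indeed, both identities hold on the basis $(w^j)$, the second by compatibility, and they extend by linearity.

Let $T_G=\{w\in\Delta\mid Gw\ge0\}$. For $w\in T_G$ define

$$x_G(w)=\begin{cases}Gw/w_1&\text{if }w_1>0,\\ a_G&\text{if }w_1=0.\end{cases}$$

If $w\in T_G$ and $w_1=0$, then $Gw\ge0$ and $AGw=0$, so $Gw=0$ because $\mathcal S$ is bounded. In both cases (2) gives

$$x_G(w)\in\mathcal S,\qquad N_Gw=\nabla z(x_G(w);w),\qquad (N_Gw)^T(x_G(w)-a_G)=0.\tag{3}$$

Moreover, every polytope $T\subseteq T_G$ satisfies

$$\{x_G(w)\mid w\in T,\ w_1>0\}=\operatorname{conv}\{x_G(v)\mid v\text{ a vertex of }T,\ v_1>0\}.\tag{4}$$

To see this, write $w=\sum_j\alpha_jv^j$ as a convex combination of vertices. Then $x_G(w)=\sum_j(\alpha_jv_1^j/w_1)\,x_G(v^j)$, and every convex combination on the right of (4) arises in this way.

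For $Y\subseteq\mathcal S$ define

$$R_G(Y)=\{w\in T_G\mid (N_Gw)^T(y-a_G)\ge0\text{ for all }y\in Y\}.$$

By (2), this set does not depend on the samples used to define $G$. The *region* of $G$ is the polytope $R_G=R_G(\mathcal S)$, and each $R_G(Y)$ is an outer approximation of it. From (1) and (3),

$$R_G=\{w\in T_G\mid x_G(w)\text{ is optimal for }(P(w))\}.\tag{5}$$

In particular $R_G$ contains $w^1,\dots,w^p$, so it has nonempty interior.

### 3.3. Geometric Structure

**Theorem 3.2.** *Assume (U).*

1. *Distinct laws have distinct sets of nonzero rows, so there are finitely many laws.*
2. *The regions cover $\Delta$ and have disjoint interiors.*
3. *Samples at regular weights of $R_G$ are pairwise compatible. Any $p$ of them with independent weights define $G$.*
4. *Under (U+),*
$$\mathcal E=\bigcup_G\operatorname{conv}\{x_G(v)\mid v\text{ a vertex of }R_G,\ v_1>0\}.$$

**Proof.** 1) Suppose that $G$ and $G'$ have the same set $J$ of nonzero rows. Take $w\in\operatorname{int}R_G$ and $w'\in\operatorname{int}R_{G'}$. Both $x_G(w)$ and $x_{G'}(w')$ have support $J$, so Lemma 3.1 applies.

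By Fubini's theorem, for almost every such pair, almost every $w^s$ is regular. Choose $s>0$ so that $w^s$ is regular and lies in $R_G$. Uniqueness gives $Gw^s=(1-s)Gw+sG'w'$, hence $Gw'=G'w'$. This holds for a set of $w'$ of positive measure, so $G=G'$.

2) Group the regular weights by the support of $x(w)$. A group that does not span $\mathbb R^p$ has measure zero. In a group that spans, each weight belongs to a basis taken from the group, and so lies in a region by Lemma 3.1. The union of the regions is thus closed and of full measure, and it equals $\Delta$. If two regions share an open set, their laws agree almost everywhere on it by uniqueness, so they are equal.

3) At a regular $w\in R_G$ we have $x(w)=x_G(w)$. Compatibility follows from (2) and (3), and a linear map is determined by its values on a basis.

4) An efficient $\bar x$ minimizes $z_1$ on $\mathcal S$ subject to $z_i(x)\le z_i(\bar x)$ for $i\ge2$. These constraints are linear, so Lagrange multipliers exist. Hence $\bar x=x(w)$ for some $w$ with $w_1>0$. Conversely, the unique minimizer of a weighted sum is efficient. Now apply part 2 and (4). ∎

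From now on, $L$ is the number of regions, and $V$ is the number of points that are a vertex of at least one region.

## 4. Computation of the Pareto Set

### 4.1. Preliminaries

The algorithm shrinks the polytopes $R_G(Y)$ by enlarging a finite set $Y$ of feasible points. Solutions returned by the solver are not enough for this purpose, as Theorem 5.3 will show. For every law found we also add the *extrapolated points*

$$Y_G=\{Gv/v_1\mid v\text{ a vertex of }T_G,\ v_1>0\}.$$

They are feasible by (3), need not be efficient, and cost no call. For two criteria they are obtained by two ratio tests.

**Lemma 4.1.** *Let $Y\subseteq\mathcal S$, and suppose that $\operatorname{conv}Y$ contains an optimal solution of $(P(w))$. Then, for every law $G$, we have $w\in R_G(Y)$ if and only if $w\in R_G$.*

**Proof.** Let $w\in R_G(Y)$, let $x=x_G(w)$, and let $y\in\operatorname{conv}Y$ be optimal. By (3), $\nabla z(x;w)^T(y-x)\ge0$. Convexity gives $z(y;w)\ge z(x;w)$, so $x$ is optimal and $w\in R_G$ by (5). The converse holds because $R_G\subseteq R_G(Y)$. ∎

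**Lemma 4.2.** *If $Y\supseteq Y_H\cup\{a_H\}$ for a law $H$, then $\operatorname{conv}Y$ contains an optimal solution of $(P(w))$ for every $w\in R_H$.*

**Proof.** The optimal solution $x_H(w)$ equals $a_H$ if $w_1=0$. Otherwise it lies in $\operatorname{conv}Y_H$ by (4). ∎

### 4.2. Algorithm

The algorithm keeps the called weights with their answers, a list $\mathcal G$ of laws, and the set $Y$. To *process* a weight $w$ means:

- (A) Call the solver at $w$, record the answer, and add it to $Y$.
- (B) Find all laws $G\notin\mathcal G$ defined by $p$ recorded samples. Add each such $G$ to $\mathcal G$, and add $Y_G$ to $Y$.

**Algorithm (Pareto quadratic)**

**STEP 0.** *Initialization.* Set $\mathcal G:=\varnothing$ and $Y:=\varnothing$.

**STEP 1.** *Exploration.* While the polytopes $R_G(Y)$, $G\in\mathcal G$, do not cover $\Delta$, choose an uncovered regular weight and process it. Choose it outside the linear span of every set of at most $p-1$ weights already called.

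**STEP 2.** *Verification.* If some $R_G(Y)$, $G\in\mathcal G$, has a vertex that has not been called, process one such vertex and return to STEP 1.

**STEP 3.** *End.* Output the pairs $(G,R_G(Y))$ for $G\in\mathcal G$.

In STEP 1 the uncovered set is open in $\Delta$, and the excluded weights have measure zero. Under (U), a weight drawn uniformly from an open part of the uncovered set is suitable with probability one. Under (U+), regularity only means $w_1>0$, so no randomness is needed.

### 4.3. Complexity

**Theorem 4.3.** *Under (U), with probability one, the algorithm returns all laws and their regions after at most*

$$V+(p+1)L$$

*calls. Under (U+), the same holds deterministically. For fixed $p$, the remaining work takes a number of arithmetic operations and comparisons polynomial in $n$ and $L$.*

**Proof.** We count three kinds of calls.

*Exploration calls.* An uncovered weight lies in no region of a known law, since $R_G\subseteq R_G(Y)$. By Theorem 3.2 it lies in some $R_H$ with $H\notin\mathcal G$. Charge the call to $H$. The first $p$ weights charged to $H$ are regular and linearly independent. By Theorem 3.2(3), $H$ enters $\mathcal G$ no later than its $p$-th charge. So there are at most $pL$ exploration calls.

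*Successful verification calls.* Say that the call at a vertex $v$ of $R_G(Y)$ succeeds if $v\in R_G$. Then $v$ is also a vertex of the smaller polytope $R_G$. No weight is called twice, so there are at most $V$ such calls.

*Failed verification calls.* Let $v\in R_G(Y)\setminus R_G$, and let $\mathcal G_0$ be the list before the call. If $v\in R_H$ for some $H\in\mathcal G_0$, Lemmas 4.2 and 4.1 would give $v\in R_G$. Hence $v$ lies in no region of a law of $\mathcal G_0$.

After the call, $Y$ contains an optimal solution of $(P(v))$. By Lemma 4.1, from then on $v$ lies in no $R_H(Y)$ with $H\in\mathcal G_0$. Thus STEP 2 cannot be reached again until a new law has been found. So there are at most $L$ failures.

This proves termination and the bound. At the end, every vertex of every $R_G(Y)$ has been called, so it lies in $R_G$ by Lemma 4.1. Therefore $R_G(Y)=R_G$. These regions cover $\Delta$, so by Theorem 3.2(2) no law is missing.

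Now fix $p$. Each region is the intersection of $\Delta$ with $L-1$ halfspaces that separate it from the other regions. Hence $V\le L\binom{L+p-1}{p-1}$, and the number of calls is polynomial in $L$. Each law contributes at most $\binom{n+p}{p-1}$ extrapolated points. The remaining work consists of listing $p$-tuples of samples, and listing vertices and cells in arrangements of polynomially many hyperplanes in dimension $p-1$. This takes polynomially many operations. ∎

**Theorem 4.4.** *Under (U+), the algorithm determines $\mathcal E$ and $\mathcal E_c$ with at most $3L+1$ calls when $p=2$, and at most $6L+1$ calls when $p=3$.*

**Proof.** Let $p=2$, so that $V=L+1$. A failed call with $v_1>0$ is made at a new regular weight in the region of an unknown law. Distinct weights of $\Delta$ are independent, so we can charge this call like an exploration call. Each law receives at most two charges. All other calls are at vertices of regions, including a possible call at $(0,1)$. The total is at most $2L+V=3L+1$.

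Let $p=3$. The boundaries of the regions form a plane graph with $V$ vertices, $E$ edges and $L$ bounded faces. Since the regions are convex, every vertex other than the three corners of $\Delta$ has degree at least three. Thus $2E\ge3V-3$. Euler's formula gives $E\le V+L-1$, so $V\le2L+1$. Theorem 4.3 then gives at most $6L+1$ calls. ∎

**Remark 4.5.** Under (U), $L$ calls can be necessary. Take the unit simplex in $\mathbb R^n$, $n\ge2$, with $z_1=\sum_jj^2x_j$ and $z_2=-\sum_jjx_j$. Then $L=n$. Let the solver return unit vectors. If the $j$-th one is never returned, adding the equation $x_j=0$ preserves every answer and changes the Pareto set.

## 5. Limits of Exact Computation

In this section $p=2$. As in [1], we write the weighted sum as $z_1+\mu z_2$, where $\mu\ge0$ is a tax.

### 5.1. The Criterion Space

The *long-only mean-variance problem* has criteria $z_1=\frac12x^T\Sigma x$ and $z_2=-m^Tx$ on the unit simplex. Its data are rational, and $\Sigma$ is positive definite. Its *frontier* gives the least value of $z_1$ as a function of the return $\rho=m^Tx$, from the minimum-variance portfolio to the largest return. This function is convex and piecewise quadratic. An *arc* is a maximal interval on which it agrees with one polynomial.

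**Theorem 5.1.** *It is coNP-hard to decide whether the frontier of a long-only mean-variance problem has exactly one arc. Consequently, unless P = NP, its arcs cannot be listed in time polynomial in their number and the input length. Moreover, for every $\nu\ge1$ there is an instance with $4\nu+8$ assets, one arc, and at least $2^\nu$ regions.*

We first reduce the matter to a problem on the nonnegative orthant.

**Lemma 5.2.** *Let $H$ be positive definite, let $a,d$ be vectors, and let $\sigma\ge0$, all rational. Let $\xi(\mu)$ minimize $\frac12\xi^TH\xi-(a+\mu d)^T\xi$ over $\xi\ge0$. In polynomial time one can construct a long-only mean-variance problem, with three more variables, such that:*

1. *if $d^T\xi(\mu)$ is affine on $[0,1]$ with slope $\sigma$, the frontier has one arc;*
2. *if $d^T\xi(\mu)$ is not affine on $[0,1]$, it has more than one arc;*
3. *for $\mu\in[0,1]$, a block of the optimal portfolio is a fixed positive multiple of $\xi(\mu)$.*

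**Proof.** Compute $\xi^1=\xi(1)$. This is possible because rational convex quadratic programs can be solved exactly in polynomial time [17].

Let $h=\xi(\mu)-\xi(\mu')$. Adding the optimality conditions at $\mu$ and $\mu'$ gives $h^THh\le(\mu-\mu')d^Th$. So $d^T\xi(\mu)$ is nondecreasing, and $\xi$ is Lipschitz with constant $\Lambda=\|d\|_1\operatorname{tr}H^{-1}$.

Choose $\varepsilon>0$ with $\varepsilon(1+\sum_i\xi_i(\mu))\le1$ on $[0,1]$, and put $e=-(a+2d)$. Choose $\kappa$ so large that $\kappa\ge\Lambda\|e\|_1$, $\kappa\varepsilon\ge\|d\|_\infty$, and

$$K:=\kappa-e^T\xi^1>e^TH^{-1}e,\qquad K':=\kappa-d^T\xi^1-\sigma>0.$$

All these numbers can be chosen rational and of polynomial length. On the simplex

$$\xi\ge0,\quad\eta\ge0,\quad\zeta\ge0,\quad \eta+\varepsilon\Big(\zeta+\sum_i\xi_i\Big)\le1,$$

consider

$$F=\tfrac12\xi^TH\xi-a^T\xi-\eta\, e^T\xi+\tfrac12K\eta^2+(\kappa+e^T\xi^1)\eta+K'\big(\tfrac12\zeta^2-\zeta\big),$$

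$$\rho=d^T\xi+\kappa\eta-K'\zeta .$$

The conditions on $K$ and $K'$ make $F$ strictly convex. The gradient of $F-\mu\rho$ in $(\xi,\eta,\zeta)$ is

$$\Big(H\xi-a-\mu d-\eta e,\ \ K\eta-e^T(\xi-\xi^1)+\kappa(1-\mu),\ \ K'(\zeta-1+\mu)\Big).$$

The following points are feasible and satisfy the optimality conditions.

- For $0\le\mu\le1$, take $(\xi(\mu),0,1-\mu)$. The second component of the gradient is nonnegative by the Lipschitz bound, and the third is zero.
- For $1\le\mu\le2$, take $((2-\mu)\xi^1,\mu-1,0)$. The gradient is $\big((2-\mu)(H\xi^1-a-d),\,0,\,K'(\mu-1)\big)$.
- For $\mu\ge2$, take $(0,1,0)$. The gradient is $\big(-(\mu-2)d,\,-\kappa(\mu-2),\,K'(\mu-1)\big)$, and the last constraint has multiplier $\kappa(\mu-2)$.

The optimal return is therefore $\rho(\mu)=d^T\xi(\mu)-K'(1-\mu)$ on $[0,1]$, and it has slope $K'+\sigma$ on $[1,2]$. It maps $[0,2]$ continuously and strictly increasingly onto the whole range of the frontier. The derivative of the frontier at $\rho(\mu)$ is $\mu$. So there is one arc if and only if $\rho(\mu)$ is affine on $[0,2]$. This gives statements 1 and 2.

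It remains to put the problem in portfolio form. Take as holdings $\varepsilon\xi$, $\varepsilon\zeta$, $\eta$ and the slack of the last constraint, and let $s$ be their sum. Write $F=F_2+F_1$, with $F_2$ a quadratic form and $F_1$ linear. By the Schur complement criterion, $F_2+sF_1+Cs^2$ is positive definite for a rational $C$ of polynomial length. On the unit simplex it equals $F+C$. This form defines $\Sigma$, and $\rho$ defines $m$. Statement 3 is then immediate. ∎

**Proof of Theorem 5.1.** Take a formula in conjunctive normal form on $\nu$ variables. We may assume that it has at least one clause, and that each clause is nonempty and involves distinct variables. In particular, some assignment falsifies it.

*1) A recursion that tries every assignment.* Write $r_+=\max(r,0)$. For $\mu\in[0,1]$ set

$$v_1=2\mu-1,\qquad y_j^\pm=(\pm v_j)_+,\qquad v_{j+1}=3(y_j^++y_j^-)-2 .$$

Associate $y_j^+$ and $y_j^-$ with the two literals of variable $j$. For each clause $\gamma$ put

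$$g_\gamma=\Big(1-3\sum_{\ell\in\gamma}y_\ell\Big)_+,\qquad\text{and finally}\qquad u=\Big(1-2\sum_\gamma g_\gamma\Big)_+ .$$

Every assignment is represented by some $\mu$. Take $v_\nu=\pm1$ and, backwards, $v_j=\pm(v_{j+1}+2)/3$, with the signs of the assignment. Then $1/3\le|v_j|\le1$ for all $j$. At this $\mu$, the argument of the positive part defining $u$ equals $1$ if the assignment satisfies the formula, and is at most $-1$ otherwise.

If the formula is unsatisfiable, this argument is at most $-1$ for every $\mu$. Indeed, the literals with $y_\ell>0$ are consistent with one assignment, so some clause contains none of them.

List the $y_j^\pm$, the $g_\gamma$ and $u$, in this order, as $\bar x\in\mathbb R^M$. The recursion reads

$$\bar x=(\pi(\mu)+B\bar x)_+,\tag{6}$$

where $B$ is strictly lower triangular with $|B_{ij}|\le3$, and $\pi$ is affine with $\|\pi(\mu)\|_\infty\le2$.

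*2) A quadratic program that follows the recursion.* Put

$$\delta=8^{-M},\qquad D=\operatorname{diag}(\delta^2,\delta^4,\dots,\delta^{2M}),\qquad \Gamma=D-DB-B^TD.$$

The matrix $D^{-1/2}\Gamma D^{-1/2}$ has unit diagonal, and its other entries have modulus at most $3\delta<1/M$. So $\Gamma$ is positive definite. Let

$$\psi(\mu)=\min_{x\ge0}\ \tfrac12x^T\Gamma x-(D\pi(\mu))^Tx .$$

The minimizer satisfies

$$x=(\pi(\mu)+Bx+r)_+,\qquad r=D^{-1}B^TDx,\qquad \|r\|_\infty\le3M\delta^2\|x\|_\infty.\tag{7}$$

Induction on $i$ gives $x_i\le4^{i-1}(2+\|r\|_\infty)$. Hence $\|x\|_\infty\le4^M$ and $\|r\|_\infty\le3M\,16^{-M}$. The same induction shows that corresponding arguments of the positive parts in (6) and (7) differ by at most $4^{M-1}\|r\|_\infty<1/4$.

Let $\psi_0(\mu)$ be the minimum when the last variable $x_M$ is fixed at zero. By uniqueness, $\psi(\mu)=\psi_0(\mu)$ exactly when the minimizer in (7) has $x_M=0$. We obtain two cases.

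- If the formula is unsatisfiable, then $\psi=\psi_0$ on $[0,1]$.
- If it is satisfiable, then $\psi<\psi_0$ at some point. By continuity, $\psi=\psi_0$ on an interval of positive length containing the value of $\mu$ for a falsifying assignment. So $\psi-\psi_0$ is not a polynomial on $[0,1]$.

*3) Cancelling the breakpoints.* Delete the last index from $\Gamma$ and from $D\pi(\mu)$ to obtain $\Gamma_0$ and $q=q^0+\mu q^1$. Let $x^0$ attain $\psi_0(\mu)$. Then $s^0=\Gamma_0x^0-q$ is nonnegative and orthogonal to $x^0$, and $\psi_0(\mu)=-\frac12(x^0)^T\Gamma_0x^0$.

Consider the complementary problem

$$\min_{s\ge0}\ \tfrac12s^T\Gamma_0^{-1}s+q^T\Gamma_0^{-1}s .$$

Its gradient at $s^0$ is $x^0$, so $s^0$ is optimal. Its value is $-\psi_0(\mu)-\frac12q^T\Gamma_0^{-1}q$.

Apply Lemma 5.2 to the direct sum given by

$$H=\operatorname{diag}(\Gamma,\Gamma_0^{-1}),\qquad a+\mu d=\big(D\pi(\mu),\,-\Gamma_0^{-1}q\big),\qquad \sigma=(q^1)^T\Gamma_0^{-1}q^1 .$$

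These data have polynomial length. The optimal value of the direct sum is

$$\Psi(\mu)=\psi(\mu)-\psi_0(\mu)-\tfrac12q^T\Gamma_0^{-1}q,$$

and $\Psi'(\mu)=-d^T\xi(\mu)$. By part 2, $d^T\xi(\mu)$ is affine on $[0,1]$ with slope $\sigma$ if the formula is unsatisfiable, and is not affine otherwise. So the frontier has one arc exactly when the formula is unsatisfiable.

*4) Consequences.* An algorithm polynomial in the input length and the number of arcs would decide this property in polynomial time. It suffices to run it for the time allowed for one arc.

Finally, take $\nu$ variables and just two clauses, the first variable and its negation. Then $M=2\nu+3$, there are $2M+2=4\nu+8$ assets, and the frontier has one arc. Since $1/4<1/3$, each of the $2^\nu$ assignments determines which coordinates $y_j^\pm$ of the minimizer in (7) are positive, on an interval of $\mu$ of positive length. The support is constant in the interior of a region, so $L\ge2^\nu$. ∎

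### 5.2. Solutions without Slack Variables

Standard form entered the algorithm through (3): the signs of the coordinates tell us which extrapolated points are feasible. Suppose instead that the feasible set is given by unknown inequalities, and that the solver omits their slacks.

**Theorem 5.3.** *For every $k\ge1$ there are a strictly convex quadratic criterion and a linear criterion on $\mathbb R^3$, and $k$ tetrahedra, each with $L\le15$, having the following property. If slacks are not returned, every deterministic algorithm that determines $\mathcal E$ or $\mathcal E_c$ makes at least $\log_2\frac{k+1}{2}$ calls on one of them.*

**Proof.** Put $K=3k+2$, $\varepsilon=K^{-2}$, and

$$z_1=\tfrac12(x_1^2+x_2^2+\varepsilon x_3^2)+x_3,\qquad z_2=-x_1-x_2 .$$

For $j=3,6,\dots,3k$ let

$$\mathcal S_j=\operatorname{conv}\{(0,0,0),\ (j,0,0),\ (j+1,1,j+1),\ (K,1,K)\}.$$

A tetrahedron has 15 nonempty faces, so Theorem 3.2(1), applied after adding slacks, gives $L\le15$.

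For $0\le\mu\le j$, the gradient of $z_1+\mu z_2$ at $(\mu,0,0)$ is $(0,-\mu,1)$. Its scalar product is zero with $(s,0,0)$, and nonnegative with $(t,1,t)$ for $t\ge j+1$. So $(\mu,0,0)$ is optimal.

For $t\in[j+1,K]$ and $\mu=(1+\varepsilon)t+1$, the gradient at $(t,1,t)$ is

$$\big(-(1+\varepsilon t),\ -(1+\varepsilon)t,\ 1+\varepsilon t\big).$$

Its scalar product with any $(t',1,t')$ is $-(1+\varepsilon)t$. With $(s,0,0)$, $0\le s\le j$, it is $-(1+\varepsilon t)s\ge-s-1\ge-t$. So $(t,1,t)$ is optimal. For larger taxes, and for $z_2$ alone, the solution is $(K,1,K)$, the unique minimizer of $z_2$.

Thus, for $\mu\notin(j,j+3)$, the answer depends only on $\mu$ and on the side of this interval where $\mu$ lies. The $k$ intervals are disjoint. If $c$ instances are consistent with the answers so far, some answer to the next call leaves at least $(c-1)/2$. After fewer than $\log_2\frac{k+1}2$ calls, two instances $j<j'$ remain.

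At $\mu=j'$, their optimal values are respectively

$$-\frac{\mu^2}2+\frac{\varepsilon(\mu-1)^2}{2(1+\varepsilon)}\qquad\text{and}\qquad-\frac{\mu^2}2 .$$

So their Pareto sets differ in both spaces. ∎

With the four slacks, Theorem 4.4 solves each of these instances in at most 46 calls, whatever the value of $k$.

### 5.3. Two Quadratic Criteria

**Theorem 5.4.** *There is a bounded problem in standard form with two convex quadratic criteria for which no finite set of calls determines $\mathcal E$ or $\mathcal E_c$ when $A$ and $b$ are unknown.*

**Proof.** Use nonnegative variables $x,y,u_1,u_2,u_3$, together with slacks for $x\le1$, $y\le1$ and $u_3\le1$. Let

$$z_1=x^2+2y^2+r,\qquad z_2=(x-1)^2+(y-1)^2+r,$$

where $r=u_1-xu_2+yu_3+\|u\|^2$. Both criteria are strictly convex in $(x,y,u)$. With the equations $u=0$, the solution for the weight $(1-\lambda,\lambda)$ is $x=\lambda$ and $y=y(\lambda)=\lambda/(2-\lambda)$.

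Given finitely many calls, choose an uncalled $\lambda_0\in(0,1)$. Put $\beta=y'(\lambda_0)>0$ and $\alpha=\beta\lambda_0-y(\lambda_0)-\delta$. The function $y$ is strictly convex and $y(0)=0$. So for small $\delta>0$ we have $\alpha>0$, and

$$\alpha-\beta\lambda+y(\lambda)$$

is positive at every called $\lambda$ and negative at $\lambda_0$.

Replace the equations $u=0$ by $u_1=\alpha u_3$ and $u_2=\beta u_3$. The displayed expression is the derivative of the weighted sum in the new feasible direction, while the derivatives in $x$ and $y$ vanish. Every answer remains optimal, but the optimal value at $\lambda_0$ decreases. ∎

## 6. An Application: Diet Formulation under Price Risk

Consider the pig diet model of [1], written with its slack variables. Suppose that ingredient prices have mean $c$ and a positive definite covariance matrix $\Omega$. For a risk aversion $\gamma>0$, take

$$z_1=c^Tx+\gamma\,x^T\Omega x,\qquad z_2=q_{pr}^Tx,\qquad z_3=q_{ph}^Tx,$$

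where $q_{pr}$ and $q_{ph}$ give the protein and phosphorus contents of the ingredients. The ingredient proportions sum to one and determine the slacks. So the feasible set is bounded and (U+) holds.

The ratios $w_2/w_1$ and $w_3/w_1$ are the taxes on nitrogen and phosphorus. By Theorem 4.4, at most $6L+1$ calls give the producer's exact diet for every pair of taxes.

On each region the diet $Gw/w_1$ is an affine function of the two taxes. By uniqueness, adjacent laws agree on their common boundary. The jumps found in [1] are therefore replaced by changes of slope, and the algorithm locates all of them.

## 7. Conclusion

On a bounded set in standard form, an exact elementary solver yields the whole Pareto set for one strictly convex quadratic criterion and any number of linear ones. For two or three criteria, the number of calls is linear in the number of regions. The slack variables and the restriction to one quadratic criterion are both needed. Unless P = NP, the running time cannot be bounded polynomially in the input length and the size of the Pareto curve, as it can for linear programs.

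We have not determined the best constants in Theorem 4.4. Our analysis of the algorithm counts calls and arithmetic operations, not bits, and it does not cover inexact solvers or problems that violate (U).
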